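# Sharp Hölder Thresholds for the Self-Adaptive Regularized Popov Method for Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized Popov method with a self-adaptive step size is known to solve the hierarchical variational inequality problem when the lower-level mapping $A$ is monotone and Lipschitzian and the upper-level mapping is hemicontinuous, generalized Lipschitzian and strongly monotone. We ask how far the Lipschitz condition can be relaxed at the lower level. Let the regularization parameter be $n^{-p}$, $0<p<1$, and let $A$ be monotone and hemicontinuous with $\|Ax-Ay\|\le L(\|x-y\|+\|x-y\|^\nu)$, $0\le\nu<1$. Without inertia, the method converges strongly to the solution of every such solvable problem in Hilbert space if and only if $\nu\ge1/2$ and $p\le\nu/(1+\nu)$. For unconstrained problems the exact condition is $\nu\ge1/2$ and $p\le\nu$. With constraints and $p>1/2$, no modulus of continuity weaker than the Lipschitz one suffices. A vanishing lower bound on the step size restores convergence whenever $p\le(1+\nu)/2$, also with summable multi-step inertial terms.

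**Keywords:** generalized Lipschitzian mapping; hierarchical variational inequality problem; Hölder continuity; Popov's method; self-adaptive step size

**MSC:** 47H05; 47J25; 65K15

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. For $A:\mathcal H\to\mathcal H$, we write $VI(A,\mathcal C)$ for the set of points $x\in\mathcal C$ satisfying the variational inequality

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in\mathcal C.\tag{1}$$

The hierarchical variational inequality problem (HVIP) uses a strongly monotone mapping $F$ to select one of these points. It asks for $w^*\in VI(A,\mathcal C)$ with

$$\langle Fw^*,x-w^*\rangle\ge0,\quad\forall x\in VI(A,\mathcal C).\tag{2}$$

For monotone Lipschitzian $A$, Korpelevich's method [1] solves (1) with two evaluations of $A$ per iteration. Popov's method [2] needs only one:

$$z_n=P_{\mathcal C}(w_n-\lambda Az_{n-1}),\qquad w_{n+1}=P_{\mathcal C}(w_n-\lambda Az_n).$$

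Malitsky and Semenov [3] replaced the second projection by a projection onto a half-space. Hieu, Anh and Muu [4] then removed the Lipschitz constant from the algorithm by the rule

$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu\|z_n-z_{n-1}\|}{\|Az_n-Az_{n-1}\|}\right\},\tag{3}$$

where the quotient is $+\infty$ if its denominator vanishes. Hieu and Moudafi [5] added a term $\alpha_nF$ and obtained the regularized Popov extragradient method (RPEGM) for (2). Following [6], Wang, Gao and Jiang [7] added multi-step inertia and allowed $F$ to be hemicontinuous and generalized Lipschitzian, that is, $\|Fx-Fy\|\le L(\|x-y\|+1)$. Their theorem covers $\alpha_n=n^{-p}$ for $1/2<p<1$.

In these results $A$ remains Lipschitzian, as it does in the later complexity analyses [8,9]. Since (3) contains no Lipschitz constant, it is natural to ask whether the relaxation made for $F$ in [7] can also be made for $A$. In particular, the non-Lipschitzian example of [7] is Hölder continuous with exponent $1/2$. May a mapping of this regularity be placed at the lower level?

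Results for related methods suggest a positive answer. The closest is due to Wang, Liu and Yang [10], who treated Tseng's two-evaluation method for (1) with a rule like (3) and a uniformly continuous mapping. Adaptive proximal gradient methods for convex minimization converge for every Hölder exponent [11]. Among one-evaluation methods for (1), there are adaptive methods for locally Lipschitzian mappings [12,13], and gap estimates for Popov's method with Hölder mappings and prescribed steps [14]. Iterative regularization with prescribed vanishing steps has long been known to need no Lipschitz condition [15].

In this article we answer the question for RPEGM, that is, for the algorithm of [7] with zero inertial coefficients. We use the scale of conditions

$$\|Ax-Ay\|\le L\big(\|x-y\|+\|x-y\|^\nu\big),\qquad x\ne y,\tag{4}$$

which joins generalized Lipschitzian mappings ($\nu=0$) to Lipschitzian ones ($\nu=1$). The exponents $p\in(0,1)$ for which RPEGM with $\alpha_n=n^{-p}$ always converges to $w^*$ are exactly the following.

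| | $0\le\nu<1/2$ | $1/2\le\nu<1$ | $\nu=1$ |
|---|---|---|---|
| arbitrary $\mathcal C$ | none | $p\le\nu/(1+\nu)$ | all |
| $\mathcal C=\mathcal H$ | none | $p\le\nu$ | all |

Thus the regularity of the example in [7] is exactly the borderline. Below it, the method can converge to a point that does not even solve (1). With constraints, the critical value of $p$ jumps from $1/2$ to $1$ at $\nu=1$, and in the range $p>1/2$ of [7] even the modulus $t\log(1/t)$ is insufficient. Our constrained counterexample is infinite-dimensional, while the others are on the real line. We also show that a lower bound on the step size gives convergence for $p\le(1+\nu)/2$, with the inertial terms of [7] allowed.

Section 2 collects definitions and lemmas. Section 3 states the theorems and proves convergence. Section 4 constructs the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The projection $z=P_{\mathcal C}y$ is characterized by $z\in\mathcal C$ and $\langle y-z,x-z\rangle\le0$ for all $x\in\mathcal C$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

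**Definition 1.** A mapping $A:\mathcal H\to\mathcal H$

1. is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$, and *$\gamma$-strongly monotone* if this product is at least $\gamma\|x-y\|^2$, where $\gamma>0$;
2. is *hemicontinuous* if $A(x+ty)\rightharpoonup Ax$ as $t\to0$, for all $x,y$;
3. is *of order* $\nu\in[0,1]$ if (4) holds for some $L>0$;
4. *has modulus* $\omega$ if $\|Ax-Ay\|\le L(\|x-y\|+\omega(\|x-y\|))$ for some $L>0$ and all $x,y$.

**Remark 1.** A mapping of order $\nu$ is of every smaller order. A mapping with a modulus is continuous and of order $0$.

**Example 1** ([7])**.** The function $w\mapsto w+\operatorname{sgn}(w)\sqrt{1-(1-\min\{|w|,1\})^2}$ is monotone and of order $1/2$. It is of no larger order, since it behaves like $\sqrt{2w}$ as $w\downarrow0$.

**Lemma 1** ([16])**.** *Let $A$ be monotone and hemicontinuous. A point $x\in\mathcal C$ belongs to $VI(A,\mathcal C)$ if and only if $\langle Ay,y-x\rangle\ge0$ for all $y\in\mathcal C$. In particular, $VI(A,\mathcal C)$ is closed and convex. It is a singleton if $A$ is strongly monotone.*

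**Lemma 2** ([17])**.** *Suppose that nonnegative sequences satisfy $E_{n+1}\le(1-t_n)E_n+t_nr_n+\zeta_n$, where $t_n\le1$, $\sum t_n=\infty$, $\sum\zeta_n<\infty$ and $r_n\to r$. Then $\limsup E_n\le r$.*

The usual statement has $r=0$. The general one follows by applying it to $\max\{E_n-r,0\}$.

## 3. Main Results

We work under the following conditions.

- **(C₁)** $A$ is monotone, hemicontinuous and of order $\nu\in[0,1]$.
- **(C₂)** $F$ is $\gamma$-strongly monotone, hemicontinuous and generalized Lipschitzian.
- **(C₃)** $\Omega=VI(A,\mathcal C)$ is nonempty.
- **(C₄)** $\alpha_n=n^{-p}$ with $0<p<1$, and $0<\mu<\sqrt2-1$.
- **(C₅)** $\sigma_n\ge0$ and $\sum\sigma_n<\infty$.

> **Algorithm 1.** Take $\lambda_1>0$ and $z_0,w_1\in\mathcal H$. For $n=1,2,\dots$ do the following.
>
> **Step 1.** Choose $u_n$ with $\|u_n-w_n\|\le\sigma_n$.
>
> **Step 2.** Compute
> $$y_n=u_n-\lambda_n(Az_{n-1}+\alpha_nFu_n),\qquad z_n=P_{\mathcal C}y_n,$$
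> $$T^n=\{w:\langle y_n-z_n,w-z_n\rangle\le0\},\qquad w_{n+1}=P_{T^n}[u_n-\lambda_n(Az_n+\alpha_nFu_n)].$$
>
> **Step 3.** Choose $\lambda_{n+1}\in(0,\lambda_n]$.

**Remark 2.** RPEGM is Algorithm 1 with $u_n=w_n$ and rule (3). The multi-step inertial point of [7] is $u_n=w_n+\sum_i\theta_{i,n}(w_{n+1-i}-w_{n-i})$, where each of the finitely many terms is bounded in norm by a summable sequence. It is therefore allowed in Step 1.

By Lemma 1, problem (2) has a unique solution $w^*$, and $VI(A+\alpha F,\mathcal C)$ consists of one point $v(\alpha)$ for each $\alpha>0$. The next fact is the classical convergence of Browder–Tikhonov regularization; compare [7, Lemma 5].

**Lemma 3.** *The family $\{v(\alpha)\}$ is bounded, and $v(\alpha)\to w^*$ as $\alpha\downarrow0$.*

**Proof.** Write $v=v(\alpha)$. For $x\in\Omega$ we have $\langle Av,v-x\rangle\ge0$, so $\langle Fv,v-x\rangle\le0$. Hence

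$$\gamma\|v-x\|^2\le\langle Fx,x-v\rangle,\tag{5}$$

which gives boundedness. For $y\in\mathcal C$ we have $\langle Ay,y-v\rangle\ge-\alpha\langle Fv,y-v\rangle\to0$. By Lemma 1, every weak cluster point as $\alpha\downarrow0$ lies in $\Omega$. By (5) and Lemma 1 it equals $w^*$. Taking $x=w^*$ in (5) gives strong convergence. $\square$

We use the notation

$$d_n=\|z_n-z_{n-1}\|,\quad\delta_n=\|Az_n-Az_{n-1}\|,\quad\rho_n=\|u_n-z_n\|,\quad b_n=\|w_{n+1}-z_n\|,$$

$$G_n(x)=\langle Az_n+\alpha_nFu_n,\,z_n-x\rangle.$$

The letters $K,c$ denote positive constants that do not depend on $n$ and may change from line to line. Since $z_n=P_{T^n}y_n$ and projections are nonexpansive,

$$b_n\le\lambda_n\delta_n.\tag{6}$$

The next lemma needs no positive lower bound on $\lambda_n$. As in [10], we treat the decrements $\lambda_n-\lambda_{n+1}$ as summable errors. Part (i) is a discrete counterpart of a theorem of Cominetti, Peypouquet and Sorin [18].

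**Lemma 4.** *Assume (C₁)–(C₅), and suppose that $\lambda_{n+1}\delta_n\le\mu d_n+e_n$ with $e_n\ge0$ and $\sum e_n^2<\infty$. Then $\{w_n\}$, $\{u_n\}$ and $\{z_n\}$ are bounded, and the following hold.*

*(i) If $\sum\lambda_n\alpha_n=\infty$, then $w_n\to w^*$.*

*(ii) If $\sum\lambda_n\alpha_n<\infty$, then $\|w_n-w^*\|$ converges and $\rho_n\to0$.*

**Proof.** All estimates are for large $n$. Let $x\in\mathcal C\subset T^n$. The projection inequality for $w_{n+1}$, together with $\langle y_n-z_n,w_{n+1}-z_n\rangle\le0$, gives the usual estimate (inequality (10) of [7])

$$\|w_{n+1}-x\|^2\le\|u_n-x\|^2-\rho_n^2-b_n^2+2\lambda_n\delta_nb_n-2\lambda_nG_n(x).$$

Put $\kappa=\sqrt2-1$, fix $m\in(\mu,\kappa)$, and let $3\varepsilon=1-m/\kappa$. We have $\delta_n\le2L(d_n+1)$ and $d_n\le\rho_n+b_{n-1}+\sigma_n$. As $\lambda_n-\lambda_{n+1}$ is summable,

$$\lambda_n\delta_n\le\mu d_n+e_n+2L(\lambda_n-\lambda_{n+1})(d_n+1)\le m(\rho_n+b_{n-1})+\tilde e_n$$

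with $\sum\tilde e_n^2<\infty$. Consequently,

$$2\lambda_n\delta_nb_n\le m\big(\rho_n^2/\kappa+\kappa b_n^2+b_{n-1}^2+b_n^2\big)+\varepsilon b_n^2+\tilde e_n^2/\varepsilon.$$

Set $E_n(x)=\|w_n-x\|^2+(m+2\varepsilon)b_{n-1}^2$. Using $\kappa+2=1/\kappa$ and $\|u_n-x\|^2\le(1+\sigma_n)\|w_n-x\|^2+\sigma_n+\sigma_n^2$, we obtain

$$E_{n+1}(x)\le(1+\sigma_n)E_n(x)-2\varepsilon(\rho_n^2+b_{n-1}^2)-2\lambda_nG_n(x)+\zeta_n,\tag{7}$$

where $\zeta_n$ is summable and independent of $x$.

Let $t_n=\lambda_n\alpha_n$, so that $t_n\to0$. From $\langle Az_n,z_n-w^*\rangle\ge0$ and (C₂),

$$\frac{G_n(w^*)}{\alpha_n}\ge\gamma\|u_n-w^*\|^2-K(1+\|u_n-w^*\|)(1+\rho_n)\ge\frac\gamma4\|w_n-w^*\|^2-K(1+\rho_n^2).$$

Hence (7) gives $E_{n+1}(w^*)\le(1+\sigma_n-\gamma t_n/2)E_n(w^*)+Kt_n+\zeta_n$. With this $K$, the numbers $\bar E_n=\max\{E_n(w^*),2K/\gamma\}$ satisfy $\bar E_{n+1}\le(1+\sigma_n)\bar E_n+\zeta_n$, so they are bounded. Therefore $w_n,u_n,z_n,Az_n$ and $Fu_n$ are bounded.

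(i) Fix $\alpha>0$, let $v=v(\alpha)$, and use the comparison points

$$x_n=w^*+(\alpha_n/\alpha)(v-w^*)\in\mathcal C.$$

By monotonicity and the definition of $v$,

$$\langle Az_n,z_n-x_n\rangle\ge(\alpha_n/\alpha)\langle Av,z_n-v\rangle\ge-\alpha_n\langle Fv,z_n-v\rangle.$$

Thus, with $K$ independent of $\alpha$,

$$\frac{G_n(x_n)}{\alpha_n}\ge\langle Fu_n-Fv,z_n-v\rangle+\langle Fu_n,v-x_n\rangle\ge\gamma\|w_n-x_n\|^2-K(\rho_n+\sigma_n+\|v-w^*\|).$$

Insert this in (7), and use $2Kt_n\rho_n\le\varepsilon\rho_n^2+K^2t_n^2/\varepsilon$ and $\sum\|x_{n+1}-x_n\|<\infty$. This yields

$$E_{n+1}(x_{n+1})\le(1-2\gamma t_n)E_n(x_n)+Kt_n(\|v-w^*\|+t_n)+\zeta_n'$$

with $\zeta_n'$ summable. Since $x_n\to w^*$, Lemma 2 gives $\limsup\|w_n-w^*\|^2\le K\|v(\alpha)-w^*\|$. Let $\alpha\downarrow0$ and apply Lemma 3.

(ii) Now $\lambda_nG_n(w^*)\ge-Kt_n$ with $t_n$ summable. By (7), $E_n(w^*)$ converges and $\sum(\rho_n^2+b_n^2)<\infty$. $\square$

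We say that RPEGM *solves* a class of problems if $w_n\to w^*$ for every problem in the class and all initial data $\lambda_1,z_0,w_1$. The Hilbert space is part of the problem.

**Theorem 1.** *Fix $\nu\in[0,1)$ and parameters $p,\mu$ as in (C₄).*

*(i) RPEGM solves the class of problems satisfying (C₁)–(C₃) if and only if $\nu\ge1/2$ and $p\le\nu/(1+\nu)$.*

*(ii) It solves the subclass with $\mathcal C=\mathcal H$ if and only if $\nu\ge1/2$ and $p\le\nu$.*

*For $\nu=1$, it solves both classes for every $p\in(0,1)$.*

**Proof.** Necessity is proved in Section 4. Example 2 with $\omega(t)=t^{\nu'}$, $\nu<\nu'<1/2$, excludes $\nu<1/2$. Example 3 excludes $p>\nu$, and Example 4 excludes $p>\nu/(1+\nu)$ in (i).

For sufficiency, Lemma 4 applies with $e_n=\sigma_n=0$. If $\nu=1$, then $\lambda_n\ge\min\{\lambda_1,\mu/(2L)\}$ and Lemma 4(i) gives the result. Let $1/2\le\nu<1$, and suppose that $w_n\not\to w^*$. Then $\sum\lambda_n\alpha_n<\infty$, $\rho_n\to0$ and $\lim\|w_n-w^*\|>0$. Since $\lambda_n\alpha_n$ is nonincreasing and $d_n$ is bounded,

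$$\lambda_n=o(n^{p-1}),\qquad\delta_n\le Kd_n^\nu,\qquad\delta_n^2\le Kd_n.\tag{8}$$

Let $v_n=v(\alpha_n)$. Monotonicity, the definition of $v_n$ and Lemma 3 give, for large $n$,

$$G_n(v_n)\ge\alpha_n\langle Fw_n-Fv_n,z_n-v_n\rangle\ge\alpha_n(\gamma\|w_n-v_n\|^2-K\rho_n)\ge c\alpha_n.$$

The projection inequality for $z_n$ gives $G_n(v_n)\le(\rho_n/\lambda_n+\delta_n)\|z_n-v_n\|$. Hence

$$\alpha_n\le K(\rho_n/\lambda_n+\delta_n).\tag{9}$$

We claim that there are numbers $h_n\ge\alpha_n$ such that, for large $n$,

$$h_n\le K(\rho_n/\lambda_n+\delta_n),\qquad\delta_{n-1}+\delta_n=o(h_n).\tag{10}$$

*Case (i).* Since $z_{n-1}\in\mathcal C$, (6) gives $d_n\le\|y_n-z_{n-1}\|\le b_{n-1}+K\lambda_n\le K\lambda_{n-1}$. By (8), $\delta_n=o(n^{-\nu(1-p)})$. As $p\le\nu(1-p)$, we may take $h_n=\alpha_n$.

*Case (ii).* Take $h_n=\|Az_{n-1}\|+\alpha_n$. Here $\rho_n/\lambda_n=\|Az_{n-1}+\alpha_nFw_n\|$, so (9) implies the first part of (10). Moreover, $d_n\le\rho_n+b_{n-1}\le K\lambda_{n-1}(h_n+\delta_{n-1})$. By (8) and $p\le\nu$,

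$$\delta_n\le\varepsilon_n(h_n+\delta_{n-1}),\qquad\varepsilon_n=K\lambda_{n-1}^\nu\alpha_n^{\nu-1}\to0.$$

If $\delta_{n-1}>h_n$ held for all large $n$, then $\delta_n$ would decay geometrically, contradicting $h_n\ge\alpha_n$. So $\delta_{n-1}\le h_n$ for arbitrarily large $n$. For such an $n$ we have $\delta_n\le2\varepsilon_nh_n$ and $h_{n+1}\ge h_n/2-\delta_n\ge h_n/4$. Hence $\delta_n\le8\varepsilon_nh_{n+1}\le h_{n+1}$. By induction these inequalities persist, which proves (10).

Call $n$ a *drop* if $\lambda_{n+1}<\lambda_n$. At a drop, (3) and (10) give $d_n<\lambda_n\delta_n/\mu=o(\lambda_nh_n)$. On the other hand, (10) and (6) give

$$c\lambda_nh_n\le\rho_n\le d_n+\lambda_{n-1}\delta_{n-1}.$$

Thus every sufficiently large drop $n$ satisfies

$$\lambda_nh_n\le K\lambda_{n-1}\delta_{n-1}.\tag{11}$$

By (10), this forces $\lambda_n\le\lambda_{n-1}/2$, so $n-1$ is also a drop. There are infinitely many drops because $\lambda_n\to0$. By backward induction, all large integers are drops and $\lambda_n=O(2^{-n})$.

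Finally, (8) gives $\lambda_n=\mu d_{n-1}/\delta_{n-1}\ge c\,\delta_{n-1}$. Substitution in (11) yields $n^{-p}\le h_n\le K\lambda_{n-1}=O(2^{-n})$, a contradiction. $\square$

**Corollary 1.** *Assume (C₄) with $p>1/2$, and let $\omega$ be a modulus. RPEGM solves the class of problems satisfying (C₂) and (C₃), with $A$ monotone and of modulus $\omega$, if and only if $\omega(t)=O(t)$ as $t\downarrow0$.*

**Proof.** If $\omega(t)=O(t)$, then $A$ is Lipschitzian. Otherwise concavity gives $\omega(t)/t\to\infty$, and Example 4 applies with $\nu=1$. $\square$

A small change to (3) removes the barrier $\nu=1/2$ and enlarges the range of $p$.

**Theorem 2.** *Assume (C₁)–(C₅) and $p\le(1+\nu)/2$. In Algorithm 1, take*

$$\lambda_{n+1}=\max\Big\{\underline\lambda_{n+1},\ \min\{\lambda_n,\mu d_n/\delta_n\}\Big\},\qquad\underline\lambda_n=\frac{\lambda_1n^{p-1}}{1+\log n}.$$

*Then $w_n\to w^*$.*

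**Proof.** The steps are nonincreasing, and $\sum\lambda_n\alpha_n\ge\sum\underline\lambda_n\alpha_n=\infty$. For each $n$, either $\lambda_{n+1}\delta_n\le\mu d_n$ or $\lambda_{n+1}=\underline\lambda_{n+1}$. In the latter case, for $\nu<1$ and large $n$, Young's inequality gives

$$\lambda_{n+1}\delta_n\le L\underline\lambda_{n+1}(d_n+d_n^\nu)\le\mu d_n+K\underline\lambda_{n+1}^{1/(1-\nu)}.$$

The last term is square summable, because $2(1-p)/(1-\nu)\ge1$ and $2/(1-\nu)>1$. For $\nu=1$ it is not needed. Lemma 4(i) completes the proof. $\square$

## 4. Counterexamples

In this section $F=I$, so $w^*$ is the point of least norm in $\Omega$. The parameter $\mu\in(0,\sqrt2-1)$ is arbitrary. Replacing $(A,F,\lambda_n)$ by $(tA,tF,\lambda_n/t)$ does not change the iterates, so each example also gives a counterexample for any prescribed $\lambda_1$.

We first prescribe the iterates and the values of $A$, and then interpolate. Given steps $\lambda_n$, put $\beta_n=1-\lambda_n\alpha_n$. Sequences $(z_n)_{n\ge0}$, $(a_n)_{n\ge0}$, $(w_n)_{n\ge1}$ form a *run* in a closed convex set $Q$ if, with $y_n=\beta_nw_n-\lambda_na_{n-1}$,

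$$z_n=P_Qy_n,\qquad w_{n+1}=z_n+\lambda_n(a_{n-1}-a_n),\qquad\langle y_n-z_n,a_{n-1}-a_n\rangle=0\tag{12}$$

for all $n\ge1$. These relations imply $w_{n+1}=P_{T^n}[y_n+\lambda_n(a_{n-1}-a_n)]$. Hence, if $Az_n=a_n$ and (3) holds, a run is the sequence generated by RPEGM on $\mathcal C=Q$. Positive multiples and orthogonal sums of runs with the same steps are runs in the corresponding multiples and products of the sets.

**Lemma 5.** *Let $S$ be a bounded monotone linear operator and $\omega$ a modulus. Given points $z_n,a_n$, define the jumps $J_n=(a_{n-1}-Sz_{n-1})-(a_n-Sz_n)$. Suppose that for each $n$ with $J_n\ne0$ there is $s_n\in(0,1]$ such that*

$$\langle J_n,z_i-z_k\rangle\ge s_n\|J_n\|\quad\text{whenever }i<n\le k,\tag{13}$$

*and that $\sum\|J_n\|/\omega(s_n)<\infty$. Then some monotone mapping $A$ with modulus $\omega$ satisfies $Az_n=a_n$ for all $n$. Moreover, with $b=\lim(a_n-Sz_n)$ and $c_n=\sup_{k\ge n}\langle J_n,z_k\rangle$, we have $Ax=Sx+b$ whenever $\langle J_n,x\rangle\le c_n$ for all $n$.*

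**Proof.** The jumps are summable, so $b$ exists. Let $\chi(t)=\min\{1,\max\{0,t\}\}$ and

$$Ax=Sx+b+\sum_{J_n\ne0}\chi\left(\frac{\langle J_n,x\rangle-c_n}{s_n\|J_n\|}\right)J_n.$$

Every term is monotone. Between points at distance $t$, the $n$th term changes by at most $\|J_n\|\min\{1,t/s_n\}\le\|J_n\|\omega(t)/\omega(s_n)$. By (13), $Az_k=Sz_k+b+\sum_{n>k}J_n=a_k$. The last assertion follows from the formula. $\square$

**Lemma 6.** *Let $\lambda_n>0$ be nonincreasing, and let $a\ge0$ and $\bar\Delta_n\ge0$ satisfy*

$$\sum_{n\ge1}\lambda_n\Big(a+\sum_{k>n}\bar\Delta_k+2\alpha_n\Big)\le\varepsilon\le1.\tag{14}$$

*For $\Delta$ in the compact convex set $\mathcal B=\prod_{n\ge1}[0,\bar\Delta_n]\subset\ell^1$, put $\hat a_n=a+\sum_{k>n}\Delta_k$. There are numbers $\hat w_n\in[1,1+\varepsilon]$, continuous in $\Delta$, with the following property. If*

$$g_n=\hat a_{n-1}+\alpha_n\hat w_n,\qquad\hat z_n=\hat w_n-\lambda_ng_n\quad(n\ge1),$$

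*and $\hat z_0$ is arbitrary, then $(\hat z_n,\hat a_n,\hat w_n)$ is a run in $\mathbb R$, both $\hat z_n$ and $\hat w_n$ tend to $1$, and*

$$\hat z_n-\hat z_{n+1}=\lambda_{n+1}g_{n+1}-\lambda_n\Delta_n\quad(n\ge1).\tag{15}$$

**Proof.** Consider the equations $\hat w_n=1+\sum_{k\ge n}\lambda_k(\hat a_k+\alpha_k\hat w_k)$. By (14), the right side is a $1/2$-contraction of $[1,1+\varepsilon]^{\mathbb N}$ in the supremum norm. It is continuous in $\Delta$ by dominated convergence, and so is its fixed point. Subtracting consecutive equations gives $\hat w_{n+1}=\hat z_n+\lambda_n\Delta_n$, from which the assertions follow. $\square$

All three examples make the two terms in (15) nearly cancel. Rule (3) then examines $A$ at a very small scale and cuts the step size.

**Example 2.** *Let $\limsup_{t\downarrow0}\omega(t)/\sqrt t=\infty$. For every $p$, there is a monotone $A:\mathbb R\to\mathbb R$ with modulus $\omega$ and $VI(A,\mathbb R)=(-\infty,0]$ for which a sequence generated by RPEGM converges to $1$.*

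**Proof.** Let $\lambda_1=1/8$ and $\lambda_{n+1}=\epsilon_n\lambda_n$, where $\epsilon_n>0$ is chosen so that

$$\epsilon_n\le2^{-n-2}\mu,\qquad\epsilon_n\le2^{-n}\omega(\lambda_n\epsilon_n^2).$$

The hypothesis on $\omega$ makes this possible. Condition (14) holds with $a=\varepsilon=1$ and $\bar\Delta_n=4\epsilon_n$. On $\mathcal B$ we have $1+\Delta_{n+1}\le g_{n+1}\le4$, and therefore

$$\Delta_n':=\epsilon_n\big(g_{n+1}-\epsilon_{n+1}\Delta_{n+1}/\mu\big)\in[\epsilon_n,4\epsilon_n].$$

By Schauder's theorem, $\Delta\mapsto\Delta'$ has a fixed point. There, (15) becomes

$$\hat z_{n-1}-\hat z_n=\lambda_{n+1}\Delta_n/\mu\ge\lambda_n\epsilon_n^2\quad(n\ge2).$$

Choose $\hat z_0$ so that this also holds for $n=1$. Then the steps obey (3). Lemma 5 with $S=0$ and $s_n=\lambda_n\epsilon_n^2$ gives an interpolant $A_0$ that equals $1$ on $(-\infty,1]$. Since all $\hat z_n>1$, the mapping $A=A_0-1+\chi$ has the required properties. $\square$

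**Remark 3.** This proof uses only $0\le\alpha_n\le1$. It therefore also applies to the unregularized method of [4].

**Example 3.** *Let $0<\nu<p<1$. There is a continuous monotone $A:\mathbb R\to\mathbb R$ of order $\nu$ such that, for $\mathcal C=\mathbb R$, we have $w^*=0$ while a sequence generated by RPEGM converges to $1$.*

**Proof.** Choose $q$ with $1-p<q<p(1-\nu)/\nu$. By the intermediate value theorem there is $\theta\in(0,1)$ with $1+\theta-\theta^2/\mu=\mu$. For integers $N_j$ with $N_0=-1$ and $N_j\ge\max\{N_{j-1}+5,2^j\}$, put $\ell_j=N_j^{-q}$ and $\epsilon_j=N_j^{-p}$ for $j\ge1$. Set

$$\lambda_n=\ell_j\quad(N_{j-1}+2\le n\le N_j),\qquad\lambda_{N_j+1}=\theta\ell_j.$$

Let $a=0$, $\bar\Delta_{N_j-1}=\bar\Delta_{N_j}=\epsilon_j$ and $\bar\Delta_{N_j+1}=\tau_j>0$, with all other $\bar\Delta_n=0$. Given a small $\varepsilon>0$, choose first the $N_j$ growing rapidly, with $N_1\ge1/\varepsilon$, and then the $\tau_j$ small, so that (14) holds and

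$$\ell_{j+1}\le\mu\theta\ell_j,\quad\sum_{k>N_j}\bar\Delta_k\le\varepsilon\epsilon_j,\quad\ell_j\tau_j<\ell_{j+1}\alpha_{N_j+2},\quad\tau_j^{1-\nu}\le2^{-j}\ell_{j+1}^\nu.$$

This is possible because the sum in (14) is at most $K\sum_jN_j^{1-p-q}$.

Define $\Delta'$ as follows, where $N=N_j$ and all other coordinates are zero:

$$\Delta'_{N+1}=\tau_j,\qquad\Delta_N'=\theta g_{N+1}-\frac{\ell_{j+1}\tau_j}{\mu\ell_j},\qquad\Delta'_{N-1}=\hat a_N+\alpha_N\hat w_N+\Big(1-\frac\theta\mu\Big)\Delta_N'.$$

Uniformly in $j$ and $\Delta\in\mathcal B$, we have $\Delta_N'=(\theta+O(\varepsilon))\epsilon_j$ and $\Delta'_{N-1}=(\mu+O(\varepsilon))\epsilon_j$. For small $\varepsilon$ this is a continuous self-map of $\mathcal B$, so it has a fixed point. Put $\hat z_0=\hat w_1$. At the fixed point, (15) shows that $\hat z_n$ is strictly decreasing and

$$d_{N+1}=\frac{\ell_{j+1}\Delta_{N+1}}\mu,\qquad d_N=\frac{\theta\ell_j\Delta_N}\mu,\qquad d_{N-1}=\ell_jg_{N-1}\ge\ell_j(\epsilon_j+\Delta_N)\ge\frac{\ell_j\Delta_{N-1}}\mu.$$

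Thus (3) holds. Furthermore,

$$\sum_n\Delta_n/d_n^\nu\le K\sum_j\big(N_j^{q\nu-p(1-\nu)}+2^{-j}\big)<\infty.$$

Lemma 5 with $S=0$, $s_n=d_n$ and $\omega(t)=t^\nu$ gives $A$. It vanishes on $(-\infty,1]$, so $w^*=0$. $\square$

With constraints, the iterates can keep moving for a long time and then stop abruptly at a vertex. This permits the cancellation in (15) at much smaller step sizes. The next lemma constructs such a motion.

**Lemma 7.** *Let $\max\{1/2,1-p\}<q<1$. Let $M\ge4$ be an integer with $h=M^{-q}\le1/4$. There are $K_M\ge1$ and an absolute constant $c_0\in(0,1]$ such that the following holds for all sufficiently large $N$, with $\ell=N^{-q}$.*

*There exist a separable Hilbert space $V$, a monotone linear operator $S$ with $\|S\|\le1$, a vector $\phi$ with $\|\phi\|\le1$, and sequences $z_n,a_n,w_n$ in $V$ such that:*

*(a) They form a run in $Q=\operatorname{conv}\{z_0,\dots,z_N\}$ for all positive steps with $\lambda_n=h$ for $M-2\le n\le M+1$ and $\lambda_n=\ell$ for $M+2\le n\le N+1$.*

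*(b) They vanish for $n\le M-3$. For $n=M+1$ and for $n>N$ we have $(z_n,a_n)=(z_{n-1},a_{n-1})$. All $z_n,a_n,w_n,J_n$ have norm at most $K_M$.*

*(c) $J_N=N^{-p}\phi$, and $J_n=0$ for $n\notin\{M-2,M-1,M,N\}$.*

*(d) $\langle\phi,z_n-z_N\rangle\ge c_0\ell/\log N$ for $M\le n<N$.*

**Proof.** Put $\eta=N\ell(N^{-p}+\ell)$. The assumptions on $q$ give $N\ell\to\infty$ and $\eta\log N\to0$. Let $W=L^2([1/N,1];\mathbb C)$ with the real inner product $\operatorname{Re}\int f\bar g$, and let $V=W\oplus\mathbb R\mathbf e$ with $\|\mathbf e\|=1$. Set $S\mathbf e=0$, and let $S$ act on $W$ as multiplication by

$$\psi(\xi)=i\xi+\ell(1-\xi^2)/2.$$

Since $\operatorname{Re}\psi\ge0$ and $|\psi|\le1$, the operator $S$ is monotone and $\|S\|\le1$.

*Step 1: a rotating trajectory.* Define functions of $\xi$ by $\zeta_{M+1}=1$ and

$$\zeta_n=\beta_n\big(1+\ell\psi(1/\zeta_{n-1}-1)\big)-\ell\psi\qquad(M+2\le n\le N).$$

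For $\ell\le1/6$, induction gives $|\zeta_n-1|\le3\ell$. Hence $\zeta_n=1-\ell\alpha_n-\ell\psi+O(\ell^2)$ for $n\ge M+2$. Substituting this back gives, for $n\ge M+3$,

$$\zeta_n=1-\ell\alpha_n-\ell\psi+\ell^2\psi^2+O(\ell^2\alpha_{n-1}+\ell^3).$$

By the choice of $\psi$, it follows that

$$\log\zeta_n=-\ell\alpha_n-\ell^2/2-i\ell\xi+O(\ell^2\alpha_{n-1}+\ell^3).$$

For $n=M+2$ the last formula holds with error $O(\ell^2)$. The errors are uniform in $\xi$ and sum to $O(\ell\eta)$.

Define

$$f_N(\xi)=\sqrt{\frac{1-\xi}{\xi\log N}},\qquad\phi=i\xi f_N,\qquad f_{n-1}=f_n/\zeta_n\quad(M<n\le N).$$

Then $\|\phi\|\le\|f_N\|\le1$, $f_M=f_{M+1}$, and

$$f_n=\beta_n\big(f_{n-1}+\ell S(f_{n-2}-f_{n-1})\big)-\ell Sf_{n-1}\qquad(M+2\le n\le N).\tag{16}$$

For $M<n<N$, put $t_n=\ell(N-n)$. The expansion of $\log\zeta_n$ gives

$$f_n=f_N\exp(\Gamma_n+i\xi t_n)\,(1+O(\ell\eta)),$$

where $0\le\Gamma_n=O(\eta)$ does not depend on $\xi$. In particular $\|f_n\|\le2$, and so $\|f_n-f_N\|\le6\min\{t_n,1\}$.

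We now use the continuous form of the classical positivity of the conjugate Fejér kernel:

$$\Phi(t):=\int_0^1(1-\xi)\sin(\xi t)\,d\xi=\frac{t-\sin t}{t^2}\ge c\min\{t,1/t\}\qquad(t>0).$$

The part of the integral over $[0,1/N]$ is at most $t_n/N^2\le\ell\eta$ in absolute value at $t=t_n$. Since $\langle\phi,f_N\rangle=0$,

$$(\log N)\langle\phi,f_n-f_N\rangle=\exp(\Gamma_n)\Phi(t_n)+O(\ell\eta).$$

As $\ell\le t_n\le N\ell\le1/\ell$, we have $\min\{t_n,1/t_n\}\ge\ell$, so the error is absorbed by the main term. We also have $\min\{t_n,1/t_n\}\ge\min\{t_n,1\}/(N\ell)$. Consequently,

$$\langle\phi,f_n-f_N\rangle\ge\frac{c_0}{\log N}\max\Big\{\ell,\frac{\|f_n-f_N\|}{N\ell}\Big\}\qquad(M\le n<N).\tag{17}$$

*Step 2: the sequences.* Let $B>0$ be fixed below, and put $D=(1+\beta_M)hB$. Then $hB\le D\le B/2$. Define

$$z_n=f_n-D\mathbf e,\quad a_n=Sf_n+B\mathbf e\qquad(M\le n<N),$$

$$z_n=f_N-D\mathbf e,\quad a_n=Sf_N+B\mathbf e-N^{-p}\phi\qquad(n\ge N).$$

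For $n\ge M+1$, define $w_{n+1}$ by the second relation in (12). To reach this trajectory from the origin, define successively

$$w_{M+1}=\frac{f_M+hSf_M}{\beta_{M+1}}-D\mathbf e,\qquad w_M=\frac{w_{M+1}+ha_M}{\beta_M},\qquad a_{M-1}=\frac{\beta_Mw_M-z_M}h,$$

$$w_{M-1}=\frac{w_M+ha_{M-1}}{\beta_{M-1}},\qquad a_{M-2}=-\frac{w_{M-1}}h,\qquad z_{M-1}=(1+\beta_{M-1})w_{M-1}.$$

All earlier terms are zero. The $\mathbf e$-components of $w_M,a_{M-1},w_{M-1}$ are $-hB,B,0$. Thus, for $k<M$, we have $z_k\in W$ and $\|z_k\|\le K'$, where $K'$ depends only on $h$. Choose $B$ by $hB^2=4(K'+1)$. Properties (b) and (c) follow from the definitions, and (d) follows from (17).

*Step 3: verification of (12).* For $n\le M$, substitution gives $y_n=z_n$ and the formula for $w_{n+1}$.

For $M<n\le N$, the definition of $w_{M+1}$ and (16) give $y_n=z_n-\lambda_n(B-\alpha_nD)\mathbf e$. The point $z_n$ minimizes the $\mathbf e$-coordinate on $Q$, so $P_Qy_n=z_n$. Orthogonality holds because $a_{n-1}-a_n\in W$.

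For $n>N$ we have $a_{n-1}=a_n$, so only the projection needs checking. Here $w_n=z_N$, except that $w_{N+1}=z_N+\ell(a_{N-1}-a_N)$. Both $a_{N-1}-a_N$ and $Sf_N-\phi$ have norm $O(\ell+N^{-p})$. Therefore

$$(z_N-y_n)/\lambda_n=\phi+\varphi_n+(B-\alpha_nD)\mathbf e,\qquad\varphi_n\in W,\quad\|\varphi_n\|=O\big(\eta/(N\ell)\big).$$

For $M\le k<N$, the inner product of this vector with $z_k-z_N$ is nonnegative, by (17) and $\eta\log N\to0$. For $k<M$, it is at least $hB^2/2-2(K'+1)=0$. Hence $P_Qy_n=z_N$. $\square$

**Example 4.** *Let $0<\nu\le1$ and $\nu/(1+\nu)<p<1$. Let $\omega$ be a modulus with $\omega(t)\ge ct^\nu$ on $[0,1]$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. In a separable Hilbert space, there are a closed convex set $\mathcal C$ and a monotone $A$ with modulus $\omega$ for which a sequence generated by RPEGM converges to a point of $\Omega$ different from $w^*$.*

**Proof.** Choose $q$ with $\max\{1/2,1-p\}<q<\min\{1,p/\nu\}$. For integers $N_0<N_1<\cdots$ to be selected, put $\ell_j=N_j^{-q}$ and $\epsilon_j=N_j^{-p}$. Set

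$$\lambda_n=\ell_0\quad(n\le N_0+1),\qquad\lambda_n=\ell_j\quad(N_{j-1}+2\le n\le N_j+1).$$

We take the orthogonal sum of one scalar run from Lemma 6 and of runs called blocks $0,1,2,\dots$

*Step 1: the blocks.* For $j\ge1$, block $j$ is the run of Lemma 7 with $(M,N)=(N_{j-1},N_j)$, multiplied by a number $R_j>0$. Denote its space, operator and scaled set by $V_j,S_j,Q_j$, and the unscaled vector $\phi$ by $\phi_j$. Its terms and jumps have norm at most $r_j=K_{N_{j-1}}R_j$.

Block $0$ has $V_0=\mathbb R$, $Q_0=[0,\infty)$, $S_0=0$ and $\phi_0=R_0=1$. Put $a_n=1$ for $n<N_0$, and $(z_n,a_n)=(0,1-\epsilon_0)$ for $n\ge N_0$. For $1\le n\le N_0$, put $z_{n-1}=w_n=(z_n+\ell_0)/\beta_n$, and define the later $w_n$ by (12). If $\epsilon_0\le1/2$, this is a run, since $y_n=z_n$ for $n\le N_0$ and $y_n\le0$ afterwards. Its only jump is $\epsilon_0\phi_0$, at $n=N_0$, and $z_n\ge\ell_0$ for $n<N_0$.

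*Step 2: the parameters.* Write $\kappa_j=\ell_j\epsilon_j/2$ and $\pi_j=c_0R_j^2\ell_j/\log N_j$. We choose $N_0,\tau_0,R_1,N_1,\tau_1,R_2,\dots$ in this order. Take $N_j$ so large that

$$\ell_j\sum_{n=1}^{N_j+1}(5\epsilon_j+2\alpha_n)\le2^{-j-1},\qquad\epsilon_j\le2^{-j}\omega(\pi_j/10),\qquad100\,\ell_j\epsilon_j\le\mu\pi_j.\tag{18}$$

This is possible because $p+q>1$ and $q\nu<p$. For $j=0$, also require $N_0\ge4$, $\ell_0\le\mu/2$ and $\epsilon_0\le1/2$. For $j\ge1$, also require that Lemma 7 applies and

$$N_j\ge N_{j-1}+5,\qquad\ell_j\le\mu\ell_{j-1},\qquad\epsilon_j\le\epsilon_{j-1}/10,\qquad\pi_j\le\kappa_{j-1}/4.$$

Next take $\tau_j>0$, and then $R_{j+1}$, so small that

$$\tau_j\le\min\{\mu\epsilon_j/32,\ 2^{-j}\omega(\kappa_j/4)\},\qquad r_{j+1}\le\tau_j,\qquad4r_{j+1}^2\le\min\{\tau_j\kappa_j,\epsilon_j\pi_j\}.\tag{19}$$

Finally, using $\omega(t)/t\to\infty$, choose $\tau_j'\in(0,\tau_j]$ with

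$$\ell_j\tau_j'<\ell_{j+1}\alpha_{N_j+2},\qquad\tau_j'\le2^{-j}\omega(\ell_{j+1}\tau_j'/\mu).\tag{20}$$

*Step 3: the scalar run.* In Lemma 6 let $a=0$. Let $\bar\Delta_n$ equal $\tau_j,\tau_j,3\epsilon_j,\tau_j'$ at $n=N_j-2,N_j-1,N_j,N_j+1$, respectively, and zero elsewhere. Then $\sum_{k\ge N_j-2}\bar\Delta_k\le5\epsilon_j$, so (18) gives (14) with $\varepsilon=1$. On $\mathcal B$ we have $\Delta_{N_j+1}+\epsilon_j/2\le g_{N_j+1}\le3\epsilon_j$. Therefore

$$\Delta'_{N_j}:=g_{N_j+1}-\frac{\ell_{j+1}}{\mu\ell_j}\Delta_{N_j+1}\in[\epsilon_j/2,3\epsilon_j].$$

Set $\Delta_n'=\bar\Delta_n$ for all other $n$, take a fixed point of this map, and put $\hat z_0=\hat w_1$. By (15), (19) and (20), the sequence $\hat z_n$ is strictly decreasing, and

$$\hat z_{n-1}-\hat z_n\ge\kappa_j\quad(N_j-2\le n\le N_j),\qquad\hat z_{N_j}-\hat z_{N_j+1}=\ell_{j+1}\tau_j'/\mu.\tag{21}$$

*Step 4: interpolation.* Let

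$$\mathcal H=\mathbb R\oplus\bigoplus_{j\ge0}V_j,\qquad\mathcal C=\mathbb R\times\prod_{j\ge0}Q_j,\qquad S=0\oplus\bigoplus_{j\ge0}S_j.$$

Since $\sum r_j^2<\infty$, the sum of our runs is a run $(z_n,a_n,w_n)$ in $\mathcal C$. Its jumps occur only for $N_j-2\le n\le N_j+1$. We check (13) for $i<n\le k$.

If $n=N_j-2$ or $n=N_j-1$, then $J_n$ has scalar component $\tau_j$ and a component of norm at most $r_{j+1}$ in block $j+1$. Thus $\|J_n\|\le2\tau_j$, and

$$\langle J_n,z_i-z_k\rangle\ge\tau_j\kappa_j-2r_{j+1}^2\ge\tau_j\kappa_j/2.$$

We take $s_n=\kappa_j/4$.

If $n=N_j$, then $J_n$ has scalar component $\Delta_{N_j}$, the component $R_j\epsilon_j\phi_j$ in block $j$, and a component of norm at most $r_{j+1}$ in block $j+1$. Thus $\|J_n\|\le5\epsilon_j$. The first two components contribute at least $\epsilon_j\pi_j$ to $\langle J_n,z_i-z_k\rangle$. For $j=0$ this follows from Step 1, and for $i\ge N_{j-1}$ from Lemma 7(d). For $i<N_{j-1}$, (21) and (19) bound their contribution below by

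$$\epsilon_j(\kappa_{j-1}/2-2R_jr_j)\ge\epsilon_j\kappa_{j-1}/4\ge\epsilon_j\pi_j.$$

The third component contributes at least $-2r_{j+1}^2\ge-\epsilon_j\pi_j/2$. We take $s_n=\pi_j/10$.

If $n=N_j+1$, then $J_n$ has only the scalar component $\tau_j'$. We take $s_n=\ell_{j+1}\tau_j'/\mu$.

By (18)–(20), $\sum\|J_n\|/\omega(s_n)<\infty$. Lemma 5 now provides $A$.

*Step 5: the step size rule.* At $n=N_j+1$, the pair $(z_n,a_n)$ equals $(z_{n-1},a_{n-1})$ in every block. Only the scalar coordinate changes, and (21) gives $\mu d_n/\delta_n=\ell_{j+1}$, as (3) requires.

At the other jumps, (18) and (19) give $\lambda_n\|J_n\|\le\mu s_n/2$, while (13) gives $s_n\le d_n$. Since $\|S\|\le1$ and $\lambda_n\le\mu/2$, every $n$ not of the form $N_j+1$ satisfies

$$\lambda_n\delta_n\le\lambda_n(d_n+\|J_n\|)\le\mu d_n.$$

Thus (3) holds throughout, and the run is generated by RPEGM.

*Step 6: the limit.* Both $z_n$ and $w_n$ converge to $\bar z=(1,\bar z_0,\bar z_1,\dots)$, where $\bar z_j$ is the final position of block $j$. Let $\bar z'=(0,\bar z_0,\bar z_1,\dots)$. The scalar components of all jumps are nonnegative, so the last assertion of Lemma 5 gives

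$$A\bar z'=A\bar z=\lim a_n=(0,\bar a_0,\bar a_1,\dots),$$

where $\bar a_j$ is the final value of $a_n$ in block $j$. For $n\ge N_j+2$, (12) says that $\langle\bar a_j+\alpha_n\bar z_j,x-\bar z_j\rangle\ge0$ for all $x\in Q_j$. Letting $n\to\infty$, we see that both $\bar z$ and $\bar z'$ belong to $\Omega$. Since $\|\bar z'\|<\|\bar z\|$, the limit $\bar z$ is not $w^*$. $\square$

## 5. Conclusions

For $\alpha_n=n^{-p}$, $0<p<1$, and zero inertia, we have determined the Hölder regularity that the self-adaptive regularized Popov method needs at the lower level. Below the exponent $1/2$, the step sizes can collapse for every $p$. For $1/2\le\nu<1$, the exact bound on $p$ is $\nu/(1+\nu)$ in general and $\nu$ without constraints. A lower bound on the step size gives convergence for $p\le(1+\nu)/2$ and permits the multi-step inertia of [7]. For mappings of the order of Example 1, this raises the guaranteed range from $p\le1/3$ to $p\le3/4$.

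We have not determined whether the bound $(1+\nu)/2$ is sharp, nor the exact range for rule (3) with positive inertia. For constrained problems in finite dimensions and $1/2\le\nu<1$, the range $\nu/(1+\nu)<p\le\nu$ also remains open.
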